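# Sampled-Data Adaptive Geometric Control of Quadrotors under Bounded Unmatched Uncertainties: Vanishing Tubes and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L_1$Quad architecture of Wu et al. confines an uncertain quadrotor to a tube whose guaranteed ultimate radius is at best of order $T^{1/4}+\Delta_{um}^{1/2}$. Here $T$ is the sampling time and $\Delta_{um}$ bounds the unmatched force. We present a fully sampled variant for which, with exact measurements and small $T$, the ultimate radius is $O(T)$ and the position stays within $O(T^2)$ of the nominal response at all times. The uncertainties may have any size, provided they are bounded near the reference for all attitudes and body rates. The initial attitude is arbitrary and the thrust is nonnegative and bounded, but no limit is placed on the moment. If the force is Lipschitz, independent of the body rate, and has a slope with respect to tilt below the least thrust that may be required, the same control law with a Lipschitz heading rule attains an ultimate position error $O(T^3)$. For hover with diagonal inertia, we prove that both orders and the slope threshold are sharp among deterministic zero-order-hold controllers with bounded rotation per sample.

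## I. Introduction

A quadrotor flying near obstacles needs a guaranteed bound on its deviation from the planned path. Underactuation makes such bounds hard to obtain. A lateral force can be opposed only by tilting, and tilting may change that force.

Geometric control [2] treats the nominal problem directly on SE(3). Wu et al. [1] combined it with $\mathcal L_1$ adaptive control [3] to handle uncertainties that depend on time and state. Their main result [1, Theorem 1] assumes bounded Lipschitz uncertainties and a smallness condition on $\Delta_{um}$. For a fixed outer tube and filter bandwidth $\omega$, its ultimate bound has order

$$\big(\omega^{-1}+(1+\omega)T+\Delta_{um}\big)^{1/2}.\tag{1}$$

The best choice of $\omega$ gives $T^{1/4}+\Delta_{um}^{1/2}$. Compensation of the unmatched force and measurement errors are both left open there.

Other designs do act on lateral forces. The robust controller of Lee, Leok and McClamroch [4] makes the ultimate error arbitrarily small under bounded uncertainties. It runs in continuous time, assumes that the commanded force never vanishes, and differentiates the commanded attitude twice. Lopez [5] observes that a cascaded design makes every force matched, but that these derivatives require acceleration and jerk feedback. Force estimates are fed to the attitude command in [6], [7]. Willebeek-LeMair and Woolsey [8] remove the zero-thrust singularity in continuous time by controlling the error in the thrust vector, a viewpoint that we also use. To our knowledge, none of these works determines the accuracy attainable from state samples.

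That question is well studied for directly actuated systems, where delayed disturbance estimates improve the order in $T$ [9], [10]. For a double integrator with a Lipschitz disturbance, Zapf et al. [11] obtain position and velocity errors of orders $T^3$ and $T^2$ and show that these are optimal. Attitude-dependent forces raise a further difficulty, since equilibrium attitudes can disappear in fold bifurcations [12].

In this paper, we keep the piecewise-constant estimate and low-pass filter of the $\mathcal L_1$ architecture, send the estimate to the attitude command, and scale all bandwidths with $1/T$. There are three contributions.

i) For uncertainties bounded over all attitudes and body rates, we replace (1) by $O(T)$, with position error $O(T^2)$ (Theorem 1). No smallness condition or derivative bound is needed, and the reference may pass through free fall. The position and velocity bounds tolerate suitably scaled measurement errors. The moment may be of order $T^{-2}$.

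ii) For Lipschitz forces whose tilt slope is below the least required thrust and whose body-rate slope is at most $T$, the ultimate position error is $O(T^3)$ and the body rate is ultimately bounded independently of $T$ (Theorem 2). This requires a Lipschitz heading rule and more accurate measurements.

iii) At hover with diagonal inertia, a tilt slope above that threshold, or any fixed positive body-rate slope, forces a worst-case position error of order $T^2$ on every deterministic sampled controller with bounded rotation per sample (Theorem 3). The double-integrator order $T^3$ therefore does not extend to the uncertainty class of [1].

Sections II and III describe the model and the uncertainties, and Section IV gives the controller. Upper and lower bounds are stated in Sections V and VI, and Section VII discusses limitations. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\operatorname{dir}(u)=u/|u|$. The map $\wedge$ is defined by $u^\wedge w=u\times w$, and $\vee$ is its inverse. The rotation angle $\theta(R,R')\in[0,\pi]$ of $R^\top R'$ is a metric on SO(3), and $|Re_3-R'e_3|\le\theta(R,R')$. For a matrix with $A^2=0$, we use the norm $|y|_A=|y|+4|Ay|$, which satisfies $|Ay|_A\le\frac14|y|_A$.

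## II. Quadrotor Dynamics and Reference System

The state $x=(p,v,R,\Omega)$ consists of position, velocity, attitude and body rate. With $b=Re_3$, mass $m$ and inertia $J\succ0$, the dynamics are

$$\begin{aligned}\dot p&=v,& m\dot v&=mge_3-fb+F(t,x),\\ \dot R&=R\Omega^\wedge,& J\dot\Omega&=M-\Omega\times J\Omega+N(t,x).\end{aligned}\tag{2}$$

The force $F$ and moment $N$ are unknown. Let $t_k=kT$ and $I_k=[t_k,t_{k+1}]$. The inputs are held at values $f_k,M_k$ on $[t_k,t_{k+1})$. At $t_k$ the controller receives measurements satisfying

$$\begin{aligned}|\bar p_k-p(t_k)|&\le\delta T^2,&|\bar v_k-v(t_k)|&\le\delta T,\\ \theta(\bar R_k,R(t_k))&\le\delta,&|\bar\Omega_k-\Omega(t_k)|&\le\delta/T.\end{aligned}\tag{3}$$

Let the desired path $p_d$ have bounded derivatives of orders one to three. For fixed $K_p,K_v\succ0$, the nominal response is $p_r=p_d+e_r$, where

$$m\ddot e_r+K_v\dot e_r+K_pe_r=0,\qquad p_r(0)=\bar p_0,\quad\dot p_r(0)=\bar v_0.\tag{4}$$

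Let $\Delta_r$ bound the first three derivatives of $p_r$. We put

$$\tilde p=p-p_r,\qquad\tilde v=v-\dot p_r,\qquad a(t)=m(ge_3-\ddot p_r(t)).$$

As in [1], the distance to $x_d=(p_d,\dot p_d,R_d,\Omega_d)$ is

$$d(x,x_d)=\big|\big(p-p_d,\ v-\dot p_d,\ e_R(R,R_d),\ \Omega-R^\top R_d\Omega_d\big)\big|,$$

where $e_R(R,R_d)=\frac12(R_d^\top R-R^\top R_d)^\vee$. In geometric control, $R_d$ is computed online from the commanded force. Ours is specified in Section IV.

## III. Uncertainty Characterization

The matched uncertainty $(\sigma_f,\sigma_M)$ and unmatched uncertainty $\sigma_{um}$ of [1] correspond to $F=R[\sigma_{um}^\top,\,-\sigma_f]^\top$ and $N=\sigma_M$.

**Assumption 1.** The functions $F,N$ are continuous, and locally Lipschitz in $x$. There are $\rho>0$, $\Delta_N\ge0$ and a compact convex set $\mathcal K\ni0$ such that $F\in\mathcal K$ and $|N|\le\Delta_N$ on

$$\mathcal T=\{(t,x):|(p-p_r(t),\,v-\dot p_r(t))|\le\rho\}.$$

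A *heading rule* is any map $\mathcal R(t,b)\in SO(3)$, defined for unit vectors $b$, with $\mathcal R(t,b)e_3=b$. Theorem 1 requires no continuity of $\mathcal R$. The next assumption is used only for the third-order bound. Let $\mathcal K_r$ be the closed $r$-neighborhood of $\mathcal K$.

**Assumption 2.** There are $t_*,L,\ell,\ell_\Omega\ge0$ and $r,\underline f>0$ with $\ell+r<\underline f$ such that the following hold at times $t,t'\ge t_*$.

(a) $|a(t)+\phi|\ge\underline f$ for every $\phi\in\mathcal K$.

(b) On $\mathcal T$,

$$\begin{aligned}|F(t,x)-F(t',x')|\le{}&L\big(|t-t'|+|p-p'|+|v-v'|+\theta(R,R')\big)\\&+\ell_\Omega|\Omega-\Omega'|.\end{aligned}\tag{5}$$

(c) With $\mathcal B(t)=\operatorname{dir}(a(t)+\mathcal K_r)$, the rule $\mathcal R$ is $L$-Lipschitz on $\{(t,b):b\in\mathcal B(t)\}$. For $b,b'\in\mathcal B(t)$,

$$|F(t,p_r,\dot p_r,\mathcal R(t,b),0)-F(t,p_r,\dot p_r,\mathcal R(t,b'),0)|\le\ell|b-b'|.\tag{6}$$

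We call $\ell$ the *tilt slope*. A force that depends only on $(t,p,v)$ has $\ell=\ell_\Omega=0$.

Under both assumptions, define $\Phi_t:\mathcal K_r\to\mathcal K$ for $t\ge t_*$ by

$$\Phi_t(\phi)=F\big(t,p_r,\dot p_r,\mathcal R(t,\operatorname{dir}(a(t)+\phi)),0\big).$$

Since $|\operatorname{dir}(u)-\operatorname{dir}(u')|\le|u-u'|/\sqrt{|u||u'|}$, this map is a contraction with constant $\kappa=\ell/(\underline f-r)<1$. It is Lipschitz in $t$, so its fixed point $F^\star(t)$ is Lipschitz too. The same holds for the *trim attitude*

$$R^\star(t)=\mathcal R\big(t,\operatorname{dir}(a(t)+F^\star(t))\big),$$

at which thrust can balance the force exactly. A related contraction condition on a learned force model is used in [13].

## IV. Sampled-Data $\mathcal L_1$ Adaptive Augmentation

The loop bandwidths are set by one parameter $\epsilon\in(0,1)$, with

$$\alpha=\epsilon^3,\qquad\lambda=\epsilon^4.\tag{7}$$

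**Algorithm 1.** Initialize $\eta_0=0$ and $P_0=\bar R_0$. At each $t_k$, perform the following steps.

1. If $k\ge1$, predict the velocity, estimate the force and filter the estimate:
$$\begin{aligned}\hat v_k&=\bar v_{k-1}+T\big(ge_3-f_{k-1}\bar R_{k-1}e_3/m\big),\\ \hat F_k&=m(\bar v_k-\hat v_k)/T,\\ \eta_k&=(1-\alpha)\eta_{k-1}+\alpha\hat F_k.\end{aligned}\tag{8}$$

2. Compute the force command and the thrust:
$$\begin{aligned}\bar q_k&=\frac{m\lambda^2}{T^2}\big(\bar p_k-p_r(t_k)\big)+\frac{2m\lambda}{T}\big(\bar v_k-\dot p_r(t_k)\big),\\ u_k&=a(t_k)+\eta_k+\bar q_k,\qquad f_k=|u_k|.\end{aligned}\tag{9}$$

3. Set $Q_k=\mathcal R(t_k,\operatorname{dir}(u_k))$, or $Q_k=P_k$ if $u_k=0$. Write $P_k^\top Q_k=\exp(\Theta_kn_k^\wedge)$, where $\Theta_k=\theta(P_k,Q_k)$ and $n_k$ is any admissible unit axis. Update
$$P_{k+1}=P_k\exp(\epsilon\Theta_kn_k^\wedge).\tag{10}$$

4. Apply the moment
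$$M_k=-T^{-2}J\big(e_R(\bar R_k,P_k)+\tfrac32T\bar\Omega_k\big).\tag{11}$$

Equation (10) is a low-pass filter on SO(3). It keeps the attitude loop close to its set point even when $Q_k$ jumps, and no command is differentiated.

The desired rotational motion $(R_d,\Omega_d)$ is the solution of the rotational part of (2) with $N=0$, started at $(\bar R_0,\bar\Omega_0)$. It is driven by (11) evaluated at its own state, with the same sequence $P_k$. It can be computed on board, although the controller does not need it.

## V. Performance Analysis

In this section, $C$ and $\epsilon_0$ denote positive constants that depend only on $m,g,J,\Delta_r$ and the constants and set $\mathcal K$ in the assumptions in force. A constant $C_\epsilon$ may also depend on $\epsilon$. None depends on $T$, $\delta$ or time. We impose Assumption 1 and

$$\epsilon\le\epsilon_0,\qquad T\le\epsilon^4,\qquad T|\Omega(0)|\le\epsilon,\qquad\delta\le\epsilon.\tag{12}$$

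We use two matrices whose squares vanish:

$$A_1=\begin{bmatrix}\frac12I&\frac14I\\-I&-\frac12I\end{bmatrix},\qquad A_2=\begin{bmatrix}I&I\\-I&-I\end{bmatrix}.$$

**Proposition 1.** Let $y_k=\big(\log(P_k^\top R(t_k))^\vee,\,T\Omega(t_k)\big)$ and $W_k=|y_k|_{A_1}$. Then $W_k\le C\epsilon$, and for $t\in I_k$,

$$W_{k+1}\le\tfrac12W_k+C(\epsilon\Theta_k+T^2+\delta),\tag{13a}$$

$$\theta(R(t),P_k)+T|\Omega(t)|+T^2|M_k|\le C(W_k+T^2+\delta),\tag{13b}$$

$$\theta(R(t),R_d(t))+T|\Omega(t)-\Omega_d(t)|\le C(T^2+\delta).\tag{13c}$$

The next estimate for the thrust vector remains valid at zero thrust and across discontinuities of the heading rule.

**Proposition 2.** Let $Y_k=|u_k-f_kP_ke_3|$. Then

$$Y_{k+1}\le(1-\epsilon^2)Y_k+2|u_{k+1}-u_k|,\tag{14a}$$

$$\Theta_{k+1}\le(1-\epsilon)\Theta_k+\theta(Q_k,Q_{k+1}).\tag{14b}$$

For the translational loop, let $\langle\cdot\rangle_k$ denote the mean over $I_k$ along the flight, and put $\tilde F_k=\hat F_{k+1}-\langle F\rangle_k$. Given any comparison sequence $F_k^\star\in\mathbb R^3$, define

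$$\begin{aligned}z_k&=\big(m\lambda^2\tilde p(t_k)/T^2,\ m\lambda\tilde v(t_k)/T\big),&\tilde\eta_k&=\eta_k-F_k^\star,\\ \zeta_k&=z_k-(0,\epsilon\tilde\eta_k),&Z_k&=|\zeta_k|_{A_2},\\ D_k&=\max_{t\in I_k}|F(t,x(t))-F_k^\star|,&H_k&=|\tilde\eta_k|,\\ E_k&=Y_k+f_k(W_k+T^2+\delta)+T+\delta.\end{aligned}$$

**Proposition 3.** For every $k$,

$$|\tilde F_k|\le C\big(f_k(W_k+T^2+\delta)+\delta\big)\le CE_k,\tag{15a}$$

$$Z_{k+1}\le(1-\tfrac\lambda2)Z_k+C\lambda(\epsilon H_k+\lambda D_k+E_k)+C|F^\star_{k+1}-F^\star_k|,\tag{15b}$$

$$|u_{k+1}-u_k|\le C\alpha(Z_k+H_k+D_k+E_k)+CT.\tag{15c}$$

These estimates yield the main result.

**Theorem 1.** Let Assumption 1 and (12) hold. For every initial attitude and every heading rule, Algorithm 1 guarantees (13c) and, for all $t\ge0$,

$$|p(t)-p_r(t)|\le C\epsilon^{-7}T^2,\qquad|v(t)-\dot p_r(t)|\le C\epsilon^{-3}T.\tag{16}$$

The inputs and body rate satisfy

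$$0\le f_k\le\max_{\phi\in\mathcal K}|a(t_k)+\phi|+C\epsilon,\qquad T|\Omega|+T^2|M|\le C\epsilon.\tag{17}$$

If $\delta=0$, then

$$d(x(t),x_d(t))\le c_0e^{-\beta_0t}\,d(x(0),x_d(0))+C_\epsilon T,\qquad t\ge0,\tag{18}$$

where $c_0,\beta_0>0$ depend only on $m,K_p,K_v$.

**Remark 1.** The parameter $\epsilon$ stays fixed as $T\to0$. Thus (18) removes the unmatched term from (1) and raises the exponent of $T$ from $1/4$ to $1$. One hypothesis is stronger than in [1]: our bounds on $F,N$ cover all attitudes and body rates, whereas those of [1] are required only in its tube. Theorem 3(iii) shows that small errors can require large body rates, whatever the controller.

**Theorem 2.** Let Assumptions 1 and 2 and (12) hold, with $\ell_\Omega\le T$. Then, for $t\ge t_*$,

$$\frac{|\tilde p|}{T^2}+\frac{|\tilde v|}{T}+\theta(R,R^\star)+T|\Omega|\le C_\epsilon\Big(e^{-\lambda(t-t_*)/(4T)}+T+\delta\Big).\tag{19}$$

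In particular, if $\delta\le T$ and $t\ge t_*+4\lambda^{-1}T\ln(1/T)$, then

$$|\tilde p|\le C_\epsilon T^3,\qquad|\tilde v|\le C_\epsilon T^2,\qquad\theta(R,R^\star)\le C_\epsilon T,\qquad|\Omega|\le C_\epsilon.$$

**Remark 2.** Algorithm 1 uses neither $\mathcal K$ nor $R^\star$. The admissible $\epsilon_0$ depends on the uncertainty bounds and, in Theorem 2, on the margin $1-\kappa$.

## VI. Lower Bounds

We now consider hover, with $p_d\equiv0$, $x(0)=(0,0,I,0)$, $\delta=0$ and $N=0$. Fix a compact convex set $\mathcal K$ with $0$ in its interior, and let

$$\underline f=\min_{\phi\in\mathcal K}|mge_3+\phi|.$$

Fix $L>0$, $\ell\in[0,L]$ and $\ell_\Omega\ge0$. Let $\Sigma$ be the class of $\mathcal K$-valued forces that satisfy (5) everywhere, together with

$$|F(t,p,v,R,0)-F(t,p,v,R',0)|\le\ell|Re_3-R'e_3|.$$

A *sampled controller* is any deterministic rule that chooses the held input $(f_k,M_k)\in\mathbb R^4$ from $x(t_0),\dots,x(t_k)$. Negative and unbounded thrusts are allowed. Its uniform ultimate errors are

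$$\mathcal E_p=\inf_{\tau\ge0}\,\sup_{F\in\Sigma}\,\sup_{t\ge\tau}|p(t)|,\qquad\mathcal E_v=\inf_{\tau\ge0}\,\sup_{F\in\Sigma}\,\sup_{t\ge\tau}|v(t)|.$$

It is *$K$-regular* if, for some $\tau$, we have $T|\Omega(t)|\le K$ for all $t\ge\tau$ and all $F\in\Sigma$. The vehicle then turns through at most $K$ radians per sample.

**Theorem 3.** Let $J$ be diagonal and fix $K\ge1$. There are $c,T_0>0$ such that the following hold for $T\le T_0$.

(i) Every sampled controller has $\mathcal E_p\ge cT^3$ and $\mathcal E_v\ge cT^2$.

(ii) If $\ell>\underline f$ or $\ell_\Omega>0$, every $K$-regular sampled controller has $\mathcal E_p\ge cT^2$ and $\mathcal E_v\ge cT$.

(iii) If $\ell>\underline f$, then for each $\tau$ there is $F\in\Sigma$ such that every flight with $|\Omega|\le\bar\omega$ on $[\tau,\infty)$ satisfies
$$\sup_{t\ge\tau}|v(t)|\ge\frac{c}{1+\bar\omega}.$$
This holds for arbitrary locally integrable inputs, including those chosen with full knowledge of $F$.

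Part (i) is the usual indistinguishability bound, as in [11]. Parts (ii) and (iii) come from underactuation.

**Corollary 1.** In the setting of Theorem 3, the infima of the errors over $K$-regular sampled controllers have the following exact orders as $T\to0$. Algorithm 1 attains each of them.

| Uncertainty class | $\inf\mathcal E_p$ | $\inf\mathcal E_v$ |
|---|---|---|
| $\ell<\underline f$ and $\ell_\Omega=0$ | $T^3$ | $T^2$ |
| $\ell>\underline f$ or $\ell_\Omega>0$ | $T^2$ | $T$ |

*Proof.* By (17), Algorithm 1 is $K$-regular for small $\epsilon$. Theorems 1 and 3(ii) give the second row. For the first, take $0<r<\underline f-\ell$. The compact convex set $mge_3+\mathcal K_r$ contains $mge_3$ but not $0$, so its directions stay away from $-e_3$. The shortest rotation from $e_3$ to $b$ is therefore a Lipschitz heading rule on these directions. Assumption 2 holds, possibly with a larger $L$, and Theorems 2 and 3(i) apply. ∎

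**Remark 3.** If $\mathcal K$ is the ball of radius $\Delta<mg$ about the origin, the threshold is $\ell+\Delta=mg$. The class in [1] allows $\ell_\Omega>0$. Since $d\ge|v|$ for every choice of desired attitude, the order $T$ in (18) is optimal for that class among $K$-regular sampled controllers.

## VII. Conclusion

A sampled $\mathcal L_1$-type controller can compensate bounded unmatched forces of any size, with an ultimate tube radius proportional to the sampling time. At hover, and among controllers with bounded rotation per sample, the optimal position accuracy changes from second to third order when the force is independent of the body rate and its tilt slope is below the least required thrust.

The results concern orders of magnitude. The constants are conservative, motor dynamics and moment limits are not modeled, and we report no experiments. We have not determined the order when $\ell=\underline f$ and $\ell_\Omega=0$, or whether Theorem 3(ii) holds without a bound on the rotation per sample.

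## Appendix I. Proofs of Propositions 1–3

We first compose $F$ and $N$ with the projection of $(p,v)$ onto the ball that defines $\mathcal T$. Their bounds then hold everywhere, and solutions exist for all time because the gyroscopic term does no work. Appendix II shows that the resulting flight stays inside $\mathcal T$, so it is also the flight of the original system. The constant $\epsilon_0$ is decreased finitely many times below.

### A. Proposition 1

On $I_k$, write $t=t_k+sT$, $R=P_k\exp(\xi^\wedge)$ and $w=T\Omega$. Near $(\xi,w)=0$, equations (2) and (11) become

$$\begin{aligned}\xi'&=\mathcal J(\xi)w,\\ w'&=-J^{-1}(w\times Jw)-\frac{\sin|\xi_k|}{|\xi_k|}\xi_k-\frac32w_k+n(s).\end{aligned}\tag{20}$$

Here $(\xi_k,w_k)=y_k$, and $\mathcal J$ is smooth with $\mathcal J(0)=I$. The term $n$ collects $T^2J^{-1}N$ and the measurement errors, so $|n|\le C(T^2+\delta)$.

Let $\chi_k=\epsilon\Theta_kn_k$. If $n=0$, integrating (20) and changing the base point to $P_{k+1}=P_k\exp(\chi_k^\wedge)$ gives $y_{k+1}=\Gamma(y_k,\chi_k)$. The map $\Gamma$ is smooth near the origin, depends only on $J$, and has $\Gamma(0,0)=0$. The linearization of (20) is $\xi'=w$, $w'=-\xi_k-\frac32w_k$. Integrating it shows that $\partial_y\Gamma(0,0)=A_1$.

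The matrix $A_1$ has norm at most $1/4$ with respect to $|\cdot|_{A_1}$. Hence, on a fixed neighborhood of the origin,

$$|\Gamma(y,\chi)-\Gamma(y',\chi)|_{A_1}\le\tfrac12|y-y'|_{A_1},\qquad|\Gamma(0,\chi)|_{A_1}\le C|\chi|.\tag{21}$$

By Gronwall's inequality, $n$ changes the solution of (20) on $[0,1]$ by at most $C(T^2+\delta)$. This proves (13a) while $y_k$ is in that neighborhood. Since $W_0\le C\epsilon$ and $\Theta_k\le\pi$, induction gives $W_k\le C\epsilon$. For small $\epsilon$, the neighborhood is therefore never left. Comparison with the zero solution of (20), together with (11), gives (13b).

The same argument applies to the coordinates $y_k^d$ of $(R_d,\Omega_d)$, for which $n=0$. By (21),

$$|y_{k+1}-y^d_{k+1}|_{A_1}\le\tfrac12|y_k-y_k^d|_{A_1}+C(T^2+\delta),$$

and $|y_0-y_0^d|\le C\delta$. Summing this recursion and applying Gronwall's inequality between samples proves (13c). ∎

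### B. Proposition 2

By (10), $P_{k+1}^\top Q_k=\exp((1-\epsilon)\Theta_kn_k^\wedge)$. The triangle inequality gives (14b).

For a unit vector $n$ and $\vartheta\in[0,\pi]$,

$$|\exp(\vartheta n^\wedge)e_3-e_3|=2\sin(\vartheta/2)\,|n\times e_3|.$$

The ratio $\sin((1-\epsilon)s)/\sin s$ increases on $(0,\pi/2]$, because $s\cot s$ decreases. It is therefore at most

$$\cos(\epsilon\pi/2)=1-2\sin^2(\epsilon\pi/4)\le1-\epsilon^2,$$

where the last step uses concavity of the sine. Since $u_k=f_kQ_ke_3$, we obtain $|u_k-f_kP_{k+1}e_3|\le(1-\epsilon^2)Y_k$. The map $u\mapsto u-|u|P_{k+1}e_3$ is 2-Lipschitz, which gives (14a). ∎

### C. Proposition 3

Integrating (2) over $I_k$ and using (8) gives

$$|\tilde F_k|\le f_k|\bar R_ke_3-\langle b\rangle_k|+2m\delta.$$

Thus (15a) follows from (3) and (13b).

Write $z_k=(z_k^1,z_k^2)$ and $q_k=z_k^1+2z_k^2$. Then $|\bar q_k-q_k|\le3m\lambda\delta$. On $I_k$,

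$$m\dot{\tilde v}=-q_k+F-\eta_k+\varrho,\tag{22}$$

where

$$\varrho=a(t)-a(t_k)+(u_k-f_kb)+(q_k-\bar q_k).$$

By (13b), $|\varrho|\le CE_k$. Since $|z_k|\le Z_k+\epsilon H_k$, it follows that

$$|m\dot{\tilde v}|\le C(Z_k+H_k+D_k+E_k).\tag{23}$$

The exact updates are

$$\begin{aligned}z^1_{k+1}&=z_k^1+\lambda z_k^2+\lambda^2U_k,\\ z^2_{k+1}&=z_k^2+\lambda\big(-q_k+\langle F\rangle_k-\eta_k+\langle\varrho\rangle_k\big),\\ \eta_{k+1}&=\eta_k+\alpha\big(\langle F\rangle_k-\eta_k+\tilde F_k\big),\end{aligned}\tag{24}$$

with $U_k=\int_0^1(1-s)\,m\dot{\tilde v}(t_k+sT)\,ds$. Equations (9), (23) and (24), with $\lambda\le\alpha$, give (15c).

Because $\lambda=\epsilon\alpha$, the term $\langle F\rangle_k-\eta_k$ cancels from the second component of $\zeta_{k+1}$:

$$\begin{aligned}\zeta_{k+1}={}&\big((1-\lambda)I+\lambda A_2\big)\zeta_k+\lambda\begin{bmatrix}\epsilon\tilde\eta_k+\lambda U_k\\-2\epsilon\tilde\eta_k+\langle\varrho\rangle_k-\tilde F_k\end{bmatrix}\\&+\begin{bmatrix}0\\\epsilon(F^\star_{k+1}-F^\star_k)\end{bmatrix}.\end{aligned}$$

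The matrix multiplying $\zeta_k$ has norm at most $1-3\lambda/4$ with respect to $|\cdot|_{A_2}$. Bound $U_k$ by (23), and use $C\lambda^2Z_k\le\lambda Z_k/4$ for small $\epsilon$. This gives (15b). ∎

## Appendix II. Proof of Theorem 1

Take $F_k^\star=0$. We prove by induction that

$$Z_k\le1,\qquad\operatorname{dist}(\eta_k,\mathcal K)\le1.\tag{25}$$

This holds at $k=0$, since $\eta_0=0\in\mathcal K$ and $Z_0\le C\lambda\delta$.

Suppose that (25) holds for all $j\le k$. Then $H_j,D_j,f_j\le C$. Since $Y_j\le2f_j$, also $E_j\le C$. By (15c) and $T\le\alpha$, we have $|u_{j+1}-u_j|\le C\epsilon^3$. Iterating (14a) and using $W_j\le C\epsilon$ gives

$$Y_j\le E_j\le C(1-\epsilon^2)^j+C\epsilon,\qquad j\le k.$$

Substitution in (15b) yields

$$\begin{aligned}Z_{k+1}&\le Z_0+C\lambda\sum_{j=0}^k(1-\lambda/2)^{k-j}\big(\epsilon+(1-\epsilon^2)^j\big)\\&\le Z_0+C\epsilon+C\lambda\epsilon^{-2}\le C\epsilon.\end{aligned}$$

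Convexity gives $\langle F\rangle_j\in\mathcal K$ and

$$\operatorname{dist}(\eta_{j+1},\mathcal K)\le(1-\alpha)\operatorname{dist}(\eta_j,\mathcal K)+\alpha|\tilde F_j|.$$

By (15a), $|\tilde F_j|\le C\epsilon$, so $\operatorname{dist}(\eta_{k+1},\mathcal K)\le C\epsilon$. These constants do not depend on $k$ or $\epsilon$. The induction therefore closes for small $\epsilon$, and for every $k$,

$$|z_k|\le C\epsilon,\qquad\operatorname{dist}(u_k-a(t_k),\mathcal K)\le C\epsilon.\tag{26}$$

The first inequality is (16) at the sampling instants. Since $|\dot{\tilde v}|\le C$ by (23), it extends to all times. The second inequality and (13b) give (17). With $T\le\epsilon^4$, (16) implies $|(\tilde p,\tilde v)|\le C\epsilon<\rho$. This justifies the modification of $F,N$ made in Appendix I.

Finally, let $\delta=0$. By (13c), $|e_R(R,R_d)|\le CT^2$. Also $|\Omega_d|\le C/T$, so

$$|\Omega-R^\top R_d\Omega_d|\le|\Omega-\Omega_d|+\theta(R,R_d)|\Omega_d|\le CT.$$

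Combining these bounds with (16) and the exponential stability of (4) proves (18). ∎

## Appendix III. Proof of Theorem 2

Consider indices with $t_k\ge t_*$. Take $F_k^\star=F^\star(t_k)$, so that $|F^\star_{k+1}-F^\star_k|\le CT$. Put $\iota=T+\delta$ and

$$V_k=\max\{H_k,\ Z_k/\sqrt\epsilon,\ \Theta_k/\epsilon,\ W_k/\epsilon\}.$$

By Appendix II, $V_k\le C_\epsilon$ and $f_k\le C$. Since $Y_k\le f_k\Theta_k$,

$$E_k\le C\epsilon V_k+C\iota.\tag{27}$$

Let $\phi_k=u_k-a(t_k)=\eta_k+\bar q_k$. By (26), $\phi_k\in\mathcal K_r$ for small $\epsilon$. Moreover,

$$|\phi_k-F_k^\star|\le(1+C\sqrt\epsilon)V_k+C\iota.\tag{28}$$

The value $\Phi_{t_k}(\phi_k)$ is the force on the reference at attitude $Q_k$ and zero body rate. Hence (5), (13b), (16) and $\ell_\Omega\le T$ give, for $t\in I_k$,

$$|F(t,x(t))-\Phi_{t_k}(\phi_k)|\le C(\Theta_k+W_k)+C_\epsilon\iota.$$

Since $\Phi_{t_k}$ is a $\kappa$-contraction with fixed point $F_k^\star$, we obtain

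$$D_k\le(\kappa+C\sqrt\epsilon)V_k+C_\epsilon\iota.\tag{29}$$

The Lipschitz property of $\mathcal R$, the bound $|u_k|\ge\underline f-r$, and (15c) give

$$\theta(Q_k,Q_{k+1})\le C\alpha V_k+C_\epsilon\iota.$$

Insert these estimates in the last line of (24), in (15b), in (14b) and in (13a), respectively:

$$\begin{aligned}H_{k+1}&\le\big(1-\alpha(1-\kappa-C\sqrt\epsilon)\big)V_k+C_\epsilon\iota,\\ Z_{k+1}/\sqrt\epsilon&\le\big(1-\lambda/2+C\lambda\sqrt\epsilon\big)V_k+C_\epsilon\iota,\\ \Theta_{k+1}/\epsilon&\le\big(1-\epsilon+C\epsilon^2\big)V_k+C_\epsilon\iota,\\ W_{k+1}/\epsilon&\le\big(1/2+C\epsilon\big)V_k+C_\epsilon\iota.\end{aligned}$$

Because $\kappa<1$, all four coefficients are at most $1-\lambda/4$ for small $\epsilon$. Consequently,

$$V_k\le C_\epsilon\big(e^{-\lambda(t_k-t_*)/(4T)}+\iota\big).$$

On $I_k$, each term on the left of (19) is at most $C_\epsilon(V_k+\iota)$. For position and velocity, this follows from the definition of $z_k$ and (23). For the body rate, it follows from (13b). For the attitude, use (13b), (28) and

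$$\theta(R(t),R^\star(t))\le\theta(R(t),P_k)+\Theta_k+C|\phi_k-F^\star_k|+CT.$$

Theorem 1 covers the interval between $t_*$ and the next sampling instant. ∎

## Appendix IV. Proof of Theorem 3

Constants in this appendix may depend on $m,g,J,\mathcal K,L,\ell,\ell_\Omega$ and $K$. They do not depend on $T$, $\tau$ or the controller. We write $\operatorname{sat}_s$ for the projection onto the ball of radius $s$ about the origin.

Taking the cross product of the translational equation with $b$ eliminates the thrust. Integration by parts then gives, on any interval $I$,

$$\Big|\int_Ib\times(mge_3+F)\,dt\Big|\le m\sup_I|v|\,\Big(2+|I|\sup_I|\Omega|\Big).\tag{30}$$

### A. Part (i)

For small $T$ and any $k$, the forces

$$F^\pm(t)=\pm L\min\{(t-t_k)_+,T\}\,e_1$$

belong to $\Sigma$. They produce the same samples through $t_k$, and hence the same inputs and attitudes up to $t_{k+1}$. At that time the positions differ by $LT^3/(3m)$ and the velocities by $LT^2/m$. Since $k$ is arbitrary, $\mathcal E_p\ge LT^3/(6m)$ and $\mathcal E_v\ge LT^2/(2m)$.

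### B. Part (iii)

We construct a fold, the mechanism studied in [12]. Since $\ell>\underline f$, there is an interior point $F_0$ of $\mathcal K$ with $0<f_*:=|mge_3+F_0|<\ell$. Let $n_3=\operatorname{dir}(mge_3+F_0)$, and let $n_1\perp n_3$ be a unit vector. Define

$$\beta(b)=(b\cdot n_1)(b\cdot n_3),\qquad\gamma(\psi)=\frac{f_*\psi}{f_*^2+\psi^2}.$$

The function $\beta$ is even and 1-Lipschitz on the unit ball, and $\gamma'(0)=1/f_*>1/\ell$. Choose $s,\mu>0$ so that

$$F_0+\psi n_1\in\mathcal K,\qquad\gamma'(\psi)\ge(1+2\mu)/\ell\qquad\text{for }|\psi|\le3\ell s.$$

Let $\varphi(t)$ equal $-2\ell s$ until time $\tau$, increase at rate $L$ to $2\ell s$, and then stay constant. The force

$$F=F_0+\psi n_1,\qquad\psi=\ell\operatorname{sat}_s(\beta(b))+\varphi(t),$$

belongs to $\Sigma$. With $G=mge_3+F=f_*n_3+\psi n_1$, we have $\beta(\pm\operatorname{dir}G)=\gamma(\psi)$.

Suppose that a flight satisfies $|\beta(b)-\gamma(\psi)|\le\mu s$ throughout the ramp. At the start, $\psi\le-\ell s$, so $\beta<-s$. At the end, $\psi\ge\ell s$, so $\beta>s$. There are therefore times $t'<t''$ at which $\beta=-s$ and $\beta=s$, respectively. Since $\varphi$ is nondecreasing, $\psi(t'')-\psi(t')\ge2\ell s$. Thus

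$$\gamma(\psi(t''))-\gamma(\psi(t'))\ge2s+4\mu s.$$

The supposition bounds the same difference by $2s+2\mu s$, a contradiction.

Hence, at some time during the ramp, $b$ is at distance more than $\mu s$ from both of $\pm\operatorname{dir}G$. At that time $|b\times G|\ge f_*\mu s/\sqrt2$. The function $t\mapsto b\times G$ has Lipschitz constant at most $C(1+\bar\omega)$. Its integral over a following interval of length $c'/(1+\bar\omega)$, with $c'$ small, therefore has norm at least $c''/(1+\bar\omega)$. Now (30) proves (iii).

Taking $\bar\omega=K/T$ gives the velocity bound in (ii) when $\ell>\underline f$.

### C. The velocity bound when $\ell_\Omega>0$

Here we use a force that makes the zero dynamics unstable, an effect familiar from V/STOL aircraft [14]. Choose $0<s\le\min\{L/2,mg/10\}$ so that $\mathcal K$ contains the ball of radius $2s$. For any $L$-Lipschitz function $\varphi$ with values in $[0,s]$, set

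$$F=\varphi(t)e_1+S,\qquad S=(b\cdot e_3)\operatorname{sat}_s(\ell_\Omega\dot b),\qquad\dot b=R(\Omega\times e_3).$$

Saturation commutes with rotations, so $S$ is $2s$-Lipschitz in $R$. It is $\ell_\Omega$-Lipschitz in $\Omega$ and vanishes at $\Omega=0$. Hence $F\in\Sigma$.

Let $\nu>0$ be a small constant and let $T\le\nu$. Suppose that a $K$-regular controller has $m\mathcal E_v<\nu T$. There is then a sampling instant $\tau$ after which all these flights satisfy $m|v|\le\nu T$ and $T|\Omega|\le K$. We derive a contradiction in four steps, working at times $t\ge\tau$ with constants independent of $\nu$. Put

$$G=mge_3+\varphi e_1,\qquad X=|b\times G|,\qquad\Lambda_k=\max_{I_k}|\dot b|.$$

*Step 1: the tilt is confined.* On an interval of length $\sqrt\nu\,T$, the vector $b\times G$ varies by at most $C\sqrt\nu$. By (30), $X\le s+C\sqrt\nu\le2s$. Thus $mg|b\times e_3|\le3s$, and $|b\cdot e_3|\ge0.9$.

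The translational equation and $S$ are unchanged when $(b,f)$ is replaced by $(-b,-f)$, as are $X$, $|\dot b|$ and $|\ddot b|$. We may therefore assume that $b\cdot e_3\ge0.9$, so that $b\cdot G>0$. Applying (30) on $I_k$, where $|S|\le\ell_\Omega\Lambda_k$, also gives

$$X(t_k)\le C(\Lambda_k+\nu).\tag{31}$$

*Step 2: a consequence of the hold.* Let $\Omega_\perp=(\Omega_1,\Omega_2)$, so that $|\Omega_\perp|=|\dot b|$. Since $J$ is diagonal, the first two gyroscopic terms are multiples of $\Omega_2\Omega_3$ and $\Omega_1\Omega_3$. The moment is constant on $I_k$, so $\dot\Omega_\perp$ differs there from a constant vector by at most $C\Lambda_k/T$. Integrating over $I_k$ shows that this vector also has norm at most $C\Lambda_k/T$. Therefore

$$|\ddot b|=|\Omega\times(\Omega\times e_3)+\dot\Omega\times e_3|\le C\Lambda_k/T.$$

In particular, $|\dot b|\ge\Lambda_k/2$ on a subinterval of $I_k$ of length $cT$. As $\dot b\cdot S\ge0$ throughout,

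$$\int_{I_k}\dot b\cdot S\,dt\ge c_1T\Lambda_k\min\{1,\Lambda_k\}.$$

Integration by parts and the bound on $\ddot b$ give

$$\Big|\int_{I_k}\dot b\cdot m\dot v\,dt\Big|\le C_1\nu T\Lambda_k.$$

Since $m\dot v=G+S-fb$ and $\dot b\perp b$, we conclude that

$$\int_{I_k}\dot b\cdot G\,dt\le T\Lambda_k\big(C_1\nu-c_1\min\{1,\Lambda_k\}\big).\tag{32}$$

*Step 3: a frozen force requires alignment.* By (31), there is $C_2$ such that $X(t_k)>C_2\nu$ implies $\Lambda_k\ge2C_1\nu/c_1$. Take $\nu$ so small that $2C_1\nu/c_1\le1$.

We claim that $X(t_k)\le C_2\nu$ whenever $\varphi$ is constant on $[t_k,\infty)$. Otherwise, (32) shows that $b\cdot G$ decreases across $I_k$ by at least $2C_1^2\nu^2T/c_1$. Since $X^2=|G|^2-(b\cdot G)^2$ and $b\cdot G>0$, we get $X(t_{k+1})>X(t_k)$. The same decrease then occurs on every later interval, which contradicts $b\cdot G>0$.

*Step 4: alignment cannot follow a ramp.* Take $\varphi(t)=\min\{s,L(t-\tau)_+\}$. Freezing $\varphi$ at any $t_k\ge\tau$ gives another admissible force with the same flight up to $t_k$. Step 3 therefore implies

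$$|b(t_k)-\operatorname{dir}G(t_k)|\le C\nu\qquad\text{for all }t_k\ge\tau.\tag{33}$$

The vector $b(t_{k+1})-b(t_k)$ has norm at most $T\Lambda_k$. It is orthogonal to $\frac12(b(t_{k+1})+b(t_k))$, which lies within $C\nu$ of $\operatorname{dir}G(t_k)$. Also, $G$ varies by at most $LT\le L\nu$ on $I_k$. Hence

$$\Big|\int_{I_k}\dot b\cdot G\,dt\Big|\le C\nu T\Lambda_k.$$

Comparison with (32) gives $\min\{1,\Lambda_k\}\le C\nu$, and so $\Lambda_k\le C\nu$ for small $\nu$. Thus $b$ moves by at most $C\nu$ during $[\tau,\tau+s/L+T]$. Meanwhile, $\operatorname{dir}G$ moves from $e_3$ to $\operatorname{dir}(mge_3+se_1)$, a fixed positive distance. This contradicts (33) for small $\nu$.

Fixing such a $\nu$ and taking $T_0\le\nu$, we obtain $\mathcal E_v\ge\nu T/m$.

### D. The position bound in part (ii)

Suppose that a $K$-regular controller has $\mathcal E_p<\nu'T^2$ with $\nu'\le1$. After a common time, all flights satisfy $|p|\le\nu'T^2$ and $T|\Omega|\le K$.

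Let $h=T/(2K)$. On $[t_k,t_k+2h]\subset I_k$ we have $b(t)\cdot b(t_k)\ge\cos1>1/2$. The second difference of $p\cdot b(t_k)$ with step $h$ therefore gives

$$h^2\big(|f_k|/2-C\big)\le4m\nu'T^2.$$

Hence $|f_k|\le C$ and $|\ddot p|\le C$, with constants independent of $\nu'$. Taylor's formula with step $\sqrt{\nu'}\,T$ now gives $|v|\le C\sqrt{\nu'}\,T$. Since $\mathcal E_v\ge cT$ by Subsections B and C, the number $\nu'$ is bounded below by a positive constant. This proves the position bound in (ii). ∎
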